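\documentclass[conference, 10pt]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\co}{\mathrm{c}}
\newcommand{\Uc}{\mathcal{U}^{\mathrm{c}}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Single-Block Capacity Proof for Restricted Multi-Way Relay Channels with Deterministic Uplinks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Ong and Johnson's capacity theorem for the finite-alphabet memoryless multi-way relay channel (MWRC) in which (i) the $L$ users hear only the relay, (ii) their encoders use no feedback, and (iii) the uplink is deterministic. The relay uses a random tree code. Achievability then takes one block, one decoding rule, and one estimate of a likelihood ratio, with no typical sequences. One detail of the original statement has to be corrected. The sharp bound on the size of the time-sharing alphabet is $2L-2$, and the stated bound $L+1$ fails for some channel whenever $L \geq 4$.
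\end{abstract}

\section{Introduction}

In Shannon's two-way channel~\cite{shannon61}, two nodes send messages to each other. The multi-way relay channel (MWRC)~\cite{gunduz09} poses the same problem for $L$ users and a relay. It is called \emph{separated} when the users hear only the relay, and \emph{restricted} when their encoders ignore what they have received.

Ong and Johnson determined the capacity region of the restricted and separated channel with a deterministic uplink, first for two users~\cite{oj-two} and then for $L$ users~\cite{oj-multi}. The simplest proof known to us is theirs. Transmission is pipelined over many blocks, with the relay one block behind the users. Each user runs two joint-typicality decoders: one recovers the relay's observation, and the other recovers the messages from it. They note that noisy network coding~\cite{nnc} gives the same inner bound by decoding all blocks jointly. The more recent one-shot method of Liu and Li~\cite{liuli} avoids typicality in relay problems, but its relay sees a whole block before transmitting, so a causal relay still needs the pipeline.

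In this paper, we remove the pipeline, the intermediate decoder, and the typical sets. At each time, the relay sends a random function of everything it has received so far. Suppose that a wrong message tuple would first change the relay's observation at time $k$. To mislead a user, it must imitate the uplink for $k-1$ symbols and then the downlink for $n-k$ symbols. For every $k$, the cost in the exponent is at least $n-1$ times that of the weaker link. This estimate, \eqref{eq:key} below, gives both families of rate constraints at once. The converse follows directly from Fano's inequality. Sections~\ref{sec:outer} and~\ref{sec:inner} contain the whole coding argument, and no other coding theorem is invoked.

The statement in~\cite{oj-multi} also limits the time-sharing variable to $L+1$ values. That limit is false in general for $L \geq 4$. Section~\ref{sec:card}, which is independent of the coding argument, replaces it by the sharp limit $2L-2$. The class of channels and the rate inequalities are unchanged.

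The tools we combine are known. Random relay maps, analyzed by asking which nodes can distinguish two messages, come from~\cite{acly,adt}. Relays that code over their whole past were used for packet networks in~\cite{lun}. Sorting the paths of a random tree code by their point of divergence is classical~\cite[Sec.~6.9]{gallager68}, and was done block by block for the relay channel in~\cite{kang}. The fractional power in the union bound is Gallager's~\cite{gallager65}. Using side information to narrow the decoder's search, without binning, follows~\cite{tuncel,oj-two,oj-multi}. The cardinality bound uses the uncrossing method of combinatorial optimization, as in~\cite{jain}.

\section{Main Results}

\subsection{Notation}

We follow the notation of~\cite{oj-multi}. Thus $[a:b]=\{a,\dotsc,b\}$, $\bX_i=(X_{i1},\dotsc,X_{in})$, and $X_{(\cU)}=(X_j)_{j\in\cU}$. For $\cU\subseteq[1:L]$ and $R=(R_1,\dotsc,R_L)$, put $\Uc=[1:L]\setminus\cU$ and $R(\cU)=\sum_{j\in\cU}R_j$. Information is measured in bits.

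\subsection{Channel Model}

Nodes $1,\dotsc,L$ are the users, where $L\geq2$, and node $0$ is the relay. Node $i$ has input $X_i$ and output $Y_i$. All alphabets are finite, and the channel is memoryless. The uplink is an arbitrary function $y_0=f^*(x_1,\dotsc,x_L)$. The downlink is an arbitrary channel $p^*(y_1,\dotsc,y_L|x_0)$, with marginals $p^*(y_i|x_0)$.

In a code of length $n$ and rate tuple $R$, the messages $W=(W_1,\dotsc,W_L)$ are independent, and $W_j$ is uniform on $[1:\lceil 2^{nR_j}\rceil]$. The code specifies (i) a codeword $\boldsymbol{x}_j(w_j)$ for each message of each user $j$, (ii) each relay input $X_{0t}$ as a function of $(Y_{01},\dotsc,Y_{0,t-1})$, and (iii) for each user $i$, an estimate of $W$ as a function of $(W_i,\bY_i)$. Let $P_\text{e}$ be the probability that some estimate is wrong. We call $R$ \emph{achievable} if there are such codes with $P_\text{e}\to0$ as $n\to\infty$. The achievable tuples and their limit points form the \emph{capacity region}.

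\subsection{Main Results}

Let $Q$ take values in a finite set $\cQ$, and feed the channel with inputs distributed as
\begin{equation}
p(q)\,p(x_0)\prod_{j=1}^L p(x_j|q). \label{eq:input}
\end{equation}
Let $\cR$ be the set of $R\in\mathbb{R}_+^L$ that satisfy, for some such distribution,
\begin{align}
R([1:L]\setminus\{i\}) &\leq I(X_0;Y_i), \quad \forall i\in[1:L], \label{eq:down}\\
R(\cU) &\leq H(Y_0|X_{(\Uc)},Q), \quad \forall\, \cU\subsetneq[1:L]. \label{eq:up}
\end{align}
Let $\cR_m$ be the part of $\cR$ obtained with $|\cQ|\leq m$. The following results concern the channel model above.

\begin{theorem} \label{thm:outer}
Every achievable rate tuple lies in $\cR$.
\end{theorem}

\begin{theorem} \label{thm:inner}
For every $R\in\cR$ and $0<\theta<1$, the tuple $\theta R$ is achievable, with $P_\text{e}$ decaying exponentially in $n$.
\end{theorem}

In particular, a tuple is achievable if it satisfies \eqref{eq:down}, and \eqref{eq:up} for non-empty $\cU$, with strict inequalities.

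\begin{theorem} \label{thm:card}
For every channel, $\cR=\cR_{2L-2}$. For every $L\geq2$, there is a channel with $\cR\neq\cR_{2L-3}$.
\end{theorem}

These are proved in Sections~\ref{sec:outer}, \ref{sec:inner}, and~\ref{sec:card}, respectively.

The vector of right-hand sides of \eqref{eq:down} and \eqref{eq:up} ranges over a compact set. Indeed, the part in \eqref{eq:down} is a continuous function of $p(x_0)$. The part in \eqref{eq:up} varies independently, over the convex hull of the compact, finite-dimensional set obtained with constant $Q$. Hence $\cR$ is closed, and the three theorems yield the capacity result:

\begin{theorem} \label{thm:main}
Every finite-alphabet, memoryless, restricted and separated MWRC with a deterministic uplink has capacity region $\cR=\cR_{2L-2}$.
\end{theorem}

\subsection{The Original Cardinality Bound}

Theorem~3 of~\cite{oj-multi} is Theorem~\ref{thm:main} with $\cR_{L+1}$ as the region. Since $2L-2\leq L+1$ exactly when $L\leq3$, we obtain the following:

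\begin{corollary}
For $L\in\{2,3\}$, each channel in Theorem~\ref{thm:main} has capacity region $\cR_{L+1}$. For every $L\geq4$, some such channel has a capacity region strictly larger than $\cR_{L+1}$.
\end{corollary}

\begin{remark}
The value $L+1$ is inferred in~\cite[Remark~3]{oj-multi} from the dimension of the rate region. That argument applies to averages of rate tuples. However, $Q$ averages the right-hand sides of \eqref{eq:up}. The two operations agree for the multiple-access channel, but they can differ here, because there is no constraint for $\cU=[1:L]$.
\end{remark}

\section{Capacity Outer Bound} \label{sec:outer}

We prove Theorem~\ref{thm:outer} by the usual cut-set reasoning, written out directly. Given a code, let $Q$ be uniform on $[1:n]$, let $p(x_j|q)$ be the law of $X_{jq}$, and let $p(x_0)$ be the average of the laws of $X_{01},\dotsc,X_{0n}$. The users' inputs at any fixed time are independent, being functions of independent messages, so their joint law agrees with \eqref{eq:input}.

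Fix a user $i$ and a set $\cU\subseteq[1:L]\setminus\{i\}$. By Fano's inequality,
\begin{equation*}
(1-P_\text{e})\,nR(\cU)-1 \leq J \triangleq I(W_{(\cU)};\bY_i|W_{(\Uc)}).
\end{equation*}
Now $W$ determines $\bY_0$, which determines $\bX_0$, and given $W$ the law of $\bY_i$ is $\prod_t p^*(y_{it}|X_{0t})$. So data processing gives
\begin{align*}
J \leq H(\bY_0|W_{(\Uc)}) &\leq \sum_{t=1}^n H(Y_{0t}|X_{(\Uc)t})\\
&= nH(Y_0|X_{(\Uc)},Q),
\end{align*}
and the concavity of mutual information in the input law gives
\begin{align*}
J \leq H(\bY_i)-H(\bY_i|W) &\leq \sum_{t=1}^n I(X_{0t};Y_{it})\\
&\leq nI(X_0;Y_i).
\end{align*}
Divide by $n$, and let $n\to\infty$ and $P_\text{e}\to0$. By the compactness noted above, the right-hand sides converge along a subsequence to those of a single distribution \eqref{eq:input}. That distribution satisfies \eqref{eq:down} and \eqref{eq:up}. \hfill$\blacksquare$

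\section{Capacity Inner Bound} \label{sec:inner}

We now prove Theorem~\ref{thm:inner}. Rename $\theta R$ as $R$. Then some distribution \eqref{eq:input} satisfies
\begin{equation}
R(\cU)<\min\{H(Y_0|X_{(\Uc)},Q),\; I(X_0;Y_i)\} \label{eq:strict}
\end{equation}
for every user $i$ and every $\cU\subseteq[1:L]\setminus\{i\}$ with $R(\cU)>0$. Below, $p$ refers to this distribution and the outputs it induces.

\subsection{Codebook Generation}

Draw $\bQ$ from $\prod_t p(q_t)$. Given $\bQ$, draw all the codewords $\bX_j(w_j)$ independently, those of user $j$ from $\prod_t p(x_{jt}|Q_t)$. Independently of these, give each string $y$ over $\mathcal{Y}_0$ of length $0,1,\dotsc,n-1$ its own independent \emph{label} $g(y)\sim p(x_0)$.

\subsection{Encoding}

User $j$ sends $\bX_j(w_j)$. At time $t$, the relay sends
\begin{equation*}
X_{0t}=g(Y_{01},\dotsc,Y_{0,t-1}).
\end{equation*}
Once the code is drawn, each message tuple $w'$ determines the sequences $\bY_0(w')$ and $\bX_0(w')$ that the relay would receive and send.

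\subsection{Decoding for Each User}

Among the tuples $w'$ that agree with its own message, user $i$ selects one that maximizes $\prod_t p^*(Y_{it}|X_{0t}(w'))$.

Fix the transmitted tuple $w$, and let
\begin{equation*}
T=(\bQ,\bX_0,\bX_1,\dotsc,\bX_L,\bY_0,\bY_i)
\end{equation*}
record the sequences that actually occur. The relay reads the labels of $n$ distinct strings, one of each length, and these strings do not depend on the labels. Hence the $n$ time slices of $T$ are independent, each with law $p$. Moreover, given $T$, the unsent codewords and the unread labels remain independent and keep the laws from which they were drawn.

Let $w'$ differ from $w$ exactly on a non-empty set $\cU\subseteq[1:L]\setminus\{i\}$. The decoder can select $w'$ only if the likelihood ratio
\begin{equation*}
\Lambda=\prod_{t=1}^n\frac{p^*(Y_{it}|X_{0t}(w'))}{p^*(Y_{it}|X_{0t})}
\end{equation*}
is at least $1$. (The denominators are almost surely positive.) Let $K$ be the first time at which $\bY_0(w')$ differs from $\bY_0$, with $K=n$ if there is none. Put
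\begin{equation*}
\alpha_t=p(Y_{0t}|X_{(\Uc)t},Q_t), \qquad
\beta_t=\frac{p(Y_{it})}{p^*(Y_{it}|X_{0t})}.
\end{equation*}
\begin{itemize}
\item \emph{Uplink.} The codewords $\bX_j(w'_j)$, $j\in\cU$, are unsent. So, given $T$, the events $Y_{0t}(w')=Y_{0t}$ are independent and have probabilities $\alpha_t$. Thus $\Pr\{K=k|T\}\leq\prod_{t<k}\alpha_t$.
\item \emph{Downlink.} Condition on $T$ and all the users' codewords, which fixes $K$. For $t\leq K$ we have $X_{0t}(w')=X_{0t}$. For $t>K$ the symbols $X_{0t}(w')$ are unread labels of distinct strings. So $\Lambda$ has conditional mean $\prod_{t>K}\beta_t$.
\end{itemize}
Markov's inequality now gives
\begin{equation}
\Pr\{\Lambda\geq1|T\}\leq\E[\Lambda|T]\leq\sum_{k=1}^n\prod_{t<k}\alpha_t\prod_{t>k}\beta_t. \label{eq:key}
\end{equation}

The number of tuples $w'$ with a given $\cU$ is $\prod_{j\in\cU}(\lceil2^{nR_j}\rceil-1)$. This is at most $2^{nR(\cU)}$, and is zero if $R(\cU)=0$. For $0<s\leq1$ and non-negative numbers $a_\ell$, we have $\min\{1,\sum_\ell a_\ell\}\leq\sum_\ell a_\ell^s$. So, by the union bound, the event $\mathcal{E}_i$ that user $i$ errs satisfies
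\begin{equation*}
\Pr\{\mathcal{E}_i|T\}\leq\sum_{\cU}\sum_{k=1}^n 2^{snR(\cU)}\prod_{t<k}\alpha_t^s\prod_{t>k}\beta_t^s,
\end{equation*}
where $\cU$ runs over the sets in \eqref{eq:strict}. Averaging over the independent time slices of $T$ yields
\begin{equation}
\Pr\{\mathcal{E}_i\}\leq n\sum_{\cU}2^{sR(\cU)}\,\gamma_{i,\cU}(s)^{n-1}, \label{eq:error}
\end{equation}
where $\gamma_{i,\cU}(s)=2^{sR(\cU)}\max\{\E[\alpha_1^s],\E[\beta_1^s]\}$.

\subsection{Decoding for All Users}

The functions $2^{sR(\cU)}\E[\alpha_1^s]$ and $2^{sR(\cU)}\E[\beta_1^s]$ equal $1$ at $s=0$. Their derivatives there are $\ln2$ times
\begin{equation*}
R(\cU)-H(Y_0|X_{(\Uc)},Q) \quad\text{and}\quad R(\cU)-I(X_0;Y_i),
\end{equation*}
both negative by \eqref{eq:strict}. So one small $s>0$ makes all of the finitely many $\gamma_{i,\cU}(s)$ less than $1$. Sum \eqref{eq:error} over $i$ and average over $w$. The mean of $P_\text{e}$ over the random code decays exponentially in $n$, and for each $n$ some code is at least as good as the mean. \hfill$\blacksquare$

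\section{Cardinality of the Time-Sharing Variable} \label{sec:card}

The capacity region has now been shown to be $\cR$. This section proves Theorem~\ref{thm:card}, which concerns only how many values of $Q$ are needed to describe it.

\subsection{$2L-2$ Values Suffice}

Take a non-zero $R\in\cR$, and a distribution for it with $m=|\cQ|$ as small as possible. For non-empty $\cA\subseteq[1:L]$, define $v_\cA\in\mathbb{R}_+^m$ by
\begin{align*}
v_\cA(q)&=H(Y_0|X_{(\cA)},Q=q)\\
&=H(Y_0,X_{(\cA)}|Q=q)-\sum_{j\in\cA}H(X_j|Q=q).
\end{align*}
Then $v_{[1:L]}=0$. For intersecting $\cA$ and $\cB$, the submodularity of entropy gives, in each coordinate,
\begin{equation}
v_\cA+v_\cB\geq v_{\cA\cap\cB}+v_{\cA\cup\cB}. \label{eq:submod}
\end{equation}

Consider the polyhedron of all $\lambda\in\mathbb{R}_+^m$ with $\lambda\cdot v_\cA\geq R(\cA^\co)$ for every non-empty $\cA$. By \eqref{eq:up}, it contains the vector $(p(q))_q$. Choose a vertex $\lambda$ that minimizes $\sum_q\lambda_q$ over it. This sum lies in $(0,1]$, so normalizing $\lambda$ gives another law of $Q$ that satisfies \eqref{eq:up}. Since $m$ is minimal, every $\lambda_q$ is positive. Call a non-empty set $\cA$ \emph{tight} if $\lambda\cdot v_\cA=R(\cA^\co)$. As $\lambda$ is a vertex with no zero coordinate, the vectors $v_\cA$ of the tight sets span $\mathbb{R}^m$.

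If tight sets $\cA$ and $\cB$ intersect, then
\begin{align*}
R(\cA^\co)+R(\cB^\co)&\geq\lambda\cdot(v_{\cA\cap\cB}+v_{\cA\cup\cB})\\
&\geq R((\cA\cap\cB)^\co)+R((\cA\cup\cB)^\co).
\end{align*}
The two ends are equal. So $\cA\cap\cB$ and $\cA\cup\cB$ are tight and, because $\lambda$ is positive, \eqref{eq:submod} holds with equality.

For non-empty $\cS\subseteq[1:L]$, let $d(\cS)$ be the dimension of the span of $\{v_\cA:\cA\subseteq\cS \text{ tight}\}$. We show by induction that $d(\cS)\leq2|\cS|-1$. If $\cS$ has no tight proper subset, then $d(\cS)\leq1$. Otherwise, let $\cB$ be a maximal one. A tight $\cA\subseteq\cS$ lies in $\cB$, lies in $\cS\setminus\cB$, or meets both. In the last case, maximality forces $\cA\cup\cB=\cS$, and then $v_\cA=v_\cS+v_{\cA\cap\cB}-v_\cB$. Hence
\begin{equation*}
d(\cS)\leq d(\cB)+d(\cS\setminus\cB)+1\leq2|\cS|-1.
\end{equation*}
The added $1$ accounts for $v_\cS$, which is zero when $\cS=[1:L]$. Therefore $m=d([1:L])\leq2L-2$.

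\subsection{$2L-2$ Values Can Be Necessary}

We build an uplink with $2L-2$ modes, and a rate tuple that needs all of them. The \emph{modes} are the sets $\{k\}$ and $[k:L]$, for $k\in[1:L-1]$. Let $\cF$ consist of the sets $[1:k]$ and $[1:L]\setminus\{k\}$, for $k\in[1:L-1]$. Put $r=(2,\dotsc,2,1)$. The number of modes that meet a non-empty $\cU\subsetneq[1:L]$ is
\begin{multline}
|\cU\setminus\{L\}|+\min\{\max\cU,\,L-1\}\\
\geq|\cU\setminus\{L\}|+|\cU|=r(\cU), \label{eq:count}
\end{multline}
with equality for $\cU\in\cF$. Below, $\cS$ ranges over the modes.

The linear system
\begin{equation}
\sum_{\cS:\,\cS\cap\cU\neq\emptyset}a_\cS=r(\cU), \quad \forall\,\cU\in\cF, \label{eq:system}
\end{equation}
forces every $a_\cS$ to be $1$. Indeed, the sets $[1:k]$ give $a_{\{k\}}+a_{[k:L]}=2$ for each $k$, so the sum of all the $a_\cS$ is $2L-2$. The set $[1:L]\setminus\{k\}$ then gives $2L-2-a_{\{k\}}=2L-3$.

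Let $c_\cS\geq1$ be the number of members of $\cF$ that meet $\cS$, and let $C=\sum_\cS c_\cS=\sum_{\cU\in\cF}r(\cU)$. For a common multiple $N$ of the $c_\cS$, put $b_\cS=NC/c_\cS$ and define a channel as follows. User $j$ sends $X_j=(M_j,Z_j)$, where $M_j$ is a mode and $Z_j\in[1:2^{NC}]$. The uplink is
\begin{equation*}
Y_0=\Big(\sum_{j\in\cS}Z_j\Big)\bmod 2^{b_\cS} \quad\text{if } M_1=\dotsb=M_L=\cS,
\end{equation*}
and $Y_0=0$ if the modes disagree. The downlink delivers the same $2LN$ bits to every user without noise.

The tuple $Nr$ lies in $\cR$. To see this, let $Q=\cS$ with probability $c_\cS/C$, let every $M_j=Q$, and let $X_0$ and the $Z_j$ be independent and uniform. Then \eqref{eq:down} holds. Each mode that meets $\cU$ contributes $N$ bits to $H(Y_0|X_{(\Uc)},Q)$, so \eqref{eq:up} follows from \eqref{eq:count}.

Suppose that $Nr\in\cR_{2L-3}$ for every such $N$, and choose a distribution for each. Let $M$ be the users' common mode, or a failure symbol if they disagree, and let $\mu_\cS=\Pr\{M=\cS\}$. Unless $M$ is a mode that meets $\cU$, the pair $(M,X_{(\Uc)})$ determines $Y_0$. So, for $\cU\in\cF$,
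\begin{align*}
Nr(\cU)&\leq H(M)+H(Y_0|M,X_{(\Uc)})\\
&\leq\log_2(2L-1)+\sum_{\cS:\,\cS\cap\cU\neq\emptyset}\mu_\cS b_\cS.
\end{align*}
Divide by $N$, and let $N\to\infty$ along a subsequence on which the law of $Q$ and the conditional laws of the $M_j$ converge. This is possible because their alphabets do not grow with $N$. In the limit, the numbers $a_\cS=\mu_\cS C/c_\cS$ satisfy \eqref{eq:system} with ``$\geq$'' in place of ``$=$''. Summing over $\cU\in\cF$ gives $C\sum_\cS\mu_\cS\geq C$. Hence $\sum_\cS\mu_\cS=1$, and \eqref{eq:system} holds with equality. So every $a_\cS=1$, and all $2L-2$ modes have positive probability.

But $\sum_\cS\mu_\cS=1$ also means that $M_1=M_2$ almost surely. These two variables are independent given $Q$, so $M_1$ is almost surely a function of $Q$. It therefore takes at most $2L-3$ values, a contradiction. Thus $Nr\in\cR\setminus\cR_{2L-3}$ for some $N$. \hfill$\blacksquare$

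\section{Further Remarks}

In~\cite{oj-multi}, the causality of the relay costs one block, and a second limit, in the number of blocks, recovers the lost rate. Here it costs one symbol: the factor with $t=k$ is absent from \eqref{eq:key}. The four kinds of error events in~\cite{oj-multi} are likewise replaced by the single kind $\Lambda\geq1$.

The gain is in the proof, and no gain in computational complexity is claimed. The relay's tree has exponentially many labels, and each user searches over all candidate message tuples.

Finally, the argument uses both the deterministic uplink and the restriction on the encoders, which together make $\bY_0$ a function of the messages. It does not determine the capacity region when the uplink is noisy or when the users exploit feedback.

\end{document}
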